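\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\retain}{\mathcal{S}_r}
\newcommand{\forget}{\mathcal{S}_f}
\newcommand{\norm}[1]{\lVert#1\rVert}
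\newcommand{\lin}[1]{\langle#1\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\AGD}{AGD}
\DeclareMathOperator*{\avg}{avg}

\title{A Sharp Memory Threshold for\\ Out-of-Distribution Machine Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker can slow machine unlearning down by planting outliers and later asking for their removal. Robust training is known to prevent this when the forget fraction is of order $1/\kappa$, where $\kappa$ is the condition number. We determine what it takes to prevent it at every forget fraction, for smooth convex losses whose average over the retain set is strongly convex. When $f$ of $n$ samples are arbitrary and the model has $d$ parameters, there is a threshold in the memory kept after training, at about $d\,(\frac{n}{n-f})^{\kappa}$ bits. Above the threshold, we give a certified algorithm whose unlearning time depends neither on the forget data nor on the initialization error. Below it, every first-order scheme pays a constant fraction of the cost of retraining, even with unlimited preprocessing, full knowledge of the forget set, and no certification requirement. The exponent is determined up to a factor $1\pm o(1)$ when $\frac{n}{n-f}$ is an integer, and up to a constant in general. Hence $M$ bits of memory give a deletion capacity of $n\,(1-(d/M)^{\Theta(1/\kappa)})$. The algorithm rests on a randomly reweighted gradient descent that approaches the retain minimizer with probability about $(1-f/n)^{\kappa}$, however far away it starts.
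\end{abstract}

\section{Introduction}

Machine unlearning is useful only if it is cheaper than retraining. Most certified methods save time because deleting a few typical samples barely moves the model. However, the samples that must be deleted are often mislabeled, unusual or planted. \citet{marchant2022} showed that an attacker can exploit this: poisoned samples drag the model far from the clean solution, and removing them then costs as much as starting over.

\citet{allouah2025} gave the first guarantee against such slow-down attacks. They train with trimmed-mean gradient descent, so that the stored model stays near the minimizer of the retain loss whatever the forget data are. Their theorem allows $f=\cO(n/\kappa)$ deletions out of $n$. They leave open how many samples any method can delete under given budgets.

Robust statistics does not answer this question. A robust estimator must commit to a model without knowing which samples are bad. An unlearning scheme may store any data structure, is later told which samples are bad, and may then return to the retained data. For least squares, for example, it can store the normal equations and subtract the forget samples, at any forget fraction. So it was not known whether breakdown points limit unlearning at all, nor what it costs to go beyond them.

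\textbf{Contributions.}
We show that the deciding resource is memory, and we locate the threshold. Write $m=n-f$.
\begin{enumerate}[leftmargin=7mm]
\item For every $f<n$, storing $(n/m)^{(1+o(1))\kappa}$ models suffices for certified unlearning in a time that is independent of the forget data and of the initialization error (Theorem~\ref{th:upper}). The models come from a new training procedure whose success probability has the optimal exponent (Theorem~\ref{th:train}).
\item No data structure does substantially better than this list. With memory $d\lfloor n/m\rfloor^{(1-\zeta)\kappa}/\kappa$, or a small multiple of $d(n/m)^{\kappa/4}/\kappa$, unlearning is as slow as retraining up to a constant, both in passes over the data and in single-sample gradients (Theorem~\ref{th:lower}). To our knowledge, this is the first time--space lower bound for convex unlearning with arbitrary preprocessing. It determines the deletion capacity (Corollary~\ref{cor:capacity}).
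\item If each individual loss is strongly convex, as in \citet{allouah2025}, the restriction $f=\cO(n/\kappa)$ can be dropped: a constant number of models handles any constant forget fraction. On the other hand, their logarithmic dependence on the interpolation error is unavoidable, even with very large memory (Theorem~\ref{th:lower-strong}).
\end{enumerate}

\subsection{Related Work}

\textbf{Complexity of certified unlearning.}
Optimization followed by output perturbation is a standard route to certification \citep{guo2020,neel2021,sekhari2021}, and we use it unchanged. Recent faster methods assume Lipschitz losses \citep{waerebeke2026} or have a cost that grows with the gradient of the forget loss \citep{doikov2026}, so they do not cover arbitrary forget data. \citet{regehr2026} obtain nearly tight statistical rates. \citet{waerebeke2025} prove time lower bounds for methods that start at the full-data minimizer and do not see the forget set. Memory lower bounds are known when the retained data are unavailable \citep{ghazi2023,cherapanamjeri2025,radic2026}. Our lower bounds allow any stored state, the whole forget set, and access to the retained data.

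\textbf{Learning beyond the breakdown point.}
Heterogeneity lowers the fraction of outliers that a single model can tolerate \citep{allouah2023}. List-decodable learning avoids breakdown by returning several candidates \citep{balcan2008,charikar2017}. Known guarantees rely on gradient variance that is bounded over the whole domain \citep{charikar2017}, on identically distributed clients with validation oracles \citep{liu2024}, or on anti-concentrated linear designs \citep{karmalkar2019,raghavendra2020}. \citet{chen2025} trade list size for accuracy in Gaussian mean estimation. We need only convexity, smoothness and the condition number.

\textbf{Techniques.}
Our weight update is the exponential weights rule for the square loss \citep{vovk1990}. Driving it with self-generated Gaussian observations is inspired by stochastic localization \citep{eldan2013,elalaoui2022}. The hard functions build on smoothed maxima of hidden linear forms \citep{nemirovski1983,guzman2015,woodworth2016}. We handle the stored state by the multi-instance method for bounds against preprocessing \citep{impagliazzo2010,chung2020}.

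\section{Problem Statement}

A training set $\cS$ consists of $n$ differentiable losses $\ell_1,\dots,\ell_n\colon\R^d\to\R$, and we identify samples with their indices. After training, $\cS$ is split into a forget set $\forget$ of size at most $f<n$ and a retain set $\retain$. We write $\avg$ for a uniform average and $\loss(\cdot\,;\retain)=\avg_{i\in\retain}\ell_i$. Fix $L\ge\mu>0$ and an initialization error $\Delta>0$, and let
\[
\kappa=L/\mu,\qquad m=n-f .
\]

\begin{definition}[Admissible retain set]
A set $\retain$ of at least $m$ samples is \emph{admissible} if its losses are convex and $L$-smooth, $\loss(\cdot\,;\retain)$ is $\mu$-strongly convex, and its minimizer satisfies $\norm{\theta^\star_{\retain}}^2\le\Delta$. It is \emph{strongly admissible} if, in addition, each of its losses is $\mu$-strongly convex. Its \emph{interpolation error} \citep{allouah2025} is
\[
\cE(\retain)=\avg_{i\in\retain}\norm{\nabla\ell_i(\theta^\star_{\retain})}^2 .
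\]
\end{definition}

Nothing else is assumed about the forget losses. They may be non-convex and have arbitrarily large gradients.

\begin{definition}[Scheme with $M$ bits]\label{def:scheme}
A \emph{scheme} is a pair $(\cU,\cA)$ of randomized procedures, which may share their random coins. The trainer $\cA$ maps $\cS$ to a state of $M$ bits. The unlearner $\cU$ receives the state and a complete description of $\forget$, queries the retained losses adaptively, and outputs a model $\hat\theta$. An \emph{evaluation} returns the value and gradient of one retained loss at one point. A \emph{pass} returns those of all retained losses at one point. The \emph{error} is $\loss(\hat\theta;\retain)-\loss(\theta^\star_{\retain};\retain)$.
\end{definition}

Following \citet{allouah2025}, a scheme satisfies \emph{$(q,\varepsilon)$-approximate unlearning} if
\[
\mathrm D_q\big(\cU(\forget,\cA(\cS))\,\big\|\,\cU(\varnothing,\cA(\retain))\big)\le\varepsilon,
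\]
where $\mathrm D_q$ is the R\'enyi divergence of order $q>1$. The guarantee concerns the released model, and the state is not published. The \emph{deletion capacity} is the largest $f$ that can be handled within given budgets of error, memory and unlearning time.

The benchmark is retraining to error $\alpha$. This takes $\cO(\sqrt\kappa\log(L\Delta/\alpha))$ passes with accelerated gradient descent. Starting with stochastic gradient descent instead, it takes $\cO(\kappa\log(L\Delta/\alpha))$ evaluations plus a term independent of $\Delta$. The factor $\log\Delta$ is the price of locating the solution. We ask when it can be paid once, during training.

\section{Robust Training at Any Forget Fraction via Random Reweighting}

Stochastic gradient descent succeeds if it happens to draw only retained samples, as in random sample consensus \citep{fischler1981}. This has probability $(m/n)^{\Theta(\kappa\log(L\Delta/\alpha))}$, because the risk of drawing an outlier is taken again at every scale. Algorithm~\ref{alg:train} takes that risk only once.

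Each sample $i$ proposes a next iterate $T_i(\theta)$, for instance a gradient step on $\ell_i$. The algorithm moves to a weighted mean of the proposals. It then draws a random target near that mean and favors the samples whose proposals are close to the target. Samples that disagree therefore compete until one group wins. The weights are never reset, so a disagreement settled at one scale stays settled at finer scales.

\begin{algorithm}[t]
\caption{Randomly Reweighted Descent}\label{alg:train}
\begin{algorithmic}
\STATE \textbf{Input:} maps $T_1,\dots,T_n\colon\R^d\to\R^d$; $m$, $\Delta$; $\lambda\in(0,1]$, $\zeta\in(0,\frac1{10}]$; number of epochs $J$.
\STATE Set $H=\frac1\lambda\log\frac nm$, \ $\beta^2=\zeta\lambda$, \ $K=\lceil 32(H+1)/(\zeta^3\lambda)\rceil$, \ $\theta_0=0$, \ $W_1=\dots=W_n=1$.
\FOR{$j=0,\dots,J-1$}
\STATE Set $R_j=2^{-j}\sqrt\Delta$, $\sigma_j=R_j/\beta$, $x_0=\theta_j$. Let $\cB_j$ be the closed ball of radius $R_j$ around $\theta_j$.
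\FOR{$t=1,\dots,K$}
\STATE Collect the proposals $y_i=\proj_{\cB_j}T_i(x_{t-1})$ and move to $x_t=\sum_iW_iy_i/\sum_iW_i$.
\STATE Draw $Z_t\sim\cN(x_t,\sigma_j^2I_d)$ and update $W_i\leftarrow W_i\exp(-\norm{y_i-Z_t}^2/(2\sigma_j^2))$ for all $i$.
\ENDFOR
\STATE $\theta_{j+1}=\frac1K\sum_{t=1}^Kx_t$.
\ENDFOR
\STATE \textbf{return} $\theta_J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:train}
Let $T_1,\dots,T_n$ be any measurable maps. Suppose that a set $\retain$ of at least $m$ indices, a point $\theta^\star$ with $\norm{\theta^\star}^2\le\Delta$, and $\delta\ge0$ satisfy
\begin{equation}\label{eq:contract}
\avg_{i\in\retain}\norm{T_i(\theta)-\theta^\star}^2\le(1-\lambda)\norm{\theta-\theta^\star}^2+\lambda\delta\qquad\text{for all }\theta\in\R^d .
\end{equation}
Then the output of Algorithm~\ref{alg:train} satisfies
\[
\PP\Big(\norm{\theta_J-\theta^\star}^2\le 9\cdot4^{-J}\Delta+\frac{400\,\delta}{\zeta^3}\Big)\ \ge\ \frac1{k_0},
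\qquad\text{where}\quad k_0=e^{4\zeta}\Big(\frac nm\Big)^{(1+4\zeta)/\lambda}.
\]
\end{theorem}

The probability does not depend on $d$, $\Delta$ or $J$, and the algorithm does not know $\delta$. The proof compares the true run with one in which the targets are centered at $\theta^\star$. The relative entropy between the two runs is a weighted sum of squared distances from the iterates to $\theta^\star$. A regret argument bounds this sum, over all scales together, by about $\frac1\lambda\log\frac nm$.

\begin{proposition}\label{prop:contract}
Condition~\eqref{eq:contract} holds with $\theta^\star=\theta^\star_{\retain}$ and $\delta=\lambda\,\cE(\retain)/(\zeta\mu^2)$ in each of the following cases.
\begin{enumerate}[label=(\Alph*),leftmargin=9mm]
\item $\retain$ is admissible, $\lambda\le(1-\zeta)/\kappa$, and $T_i(\theta)=\theta-\frac\lambda\mu\nabla\ell_i(\theta)$.
\item $\retain$ is strongly admissible, $\lambda\le\frac12$, and $T_i(\theta)$ is the result of $\cO((1+\lambda\kappa)\log\frac1\lambda)$ gradient steps on $y\mapsto\frac\lambda\mu\ell_i(y)+\frac12\norm{y-\theta}^2$, started at $\theta$.
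\end{enumerate}
\end{proposition}

Since probabilities sum to one, Theorem~\ref{th:train} limits the number of solutions that an attacker can plant. The resulting bound is exact, so the exponent in the theorem cannot be improved.

\begin{corollary}\label{cor:count}
In any training set, the admissible retain sets with $\cE(\retain)=0$ have at most $(n/m)^{\kappa}$ distinct minimizers. Equality is attained, for suitable $d$ and $\Delta$, whenever $\kappa$, $n/m$ and $m/\kappa$ are integers.
\end{corollary}

The proofs for this section are in Appendix~\ref{app:train}.

\section{Out-of-distribution Unlearning via a List of Warm Starts}

Algorithm~\ref{alg:unlearn} stores several independent runs of Algorithm~\ref{alg:train}. At unlearning time, it searches them by randomized selection \citep{hoare1961}, so that only logarithmically many are tried on the data. We write $\AGD(v)$ for the result of $\lceil20\sqrt\kappa\rceil$ accelerated gradient steps on $\loss(\cdot\,;\retain)$ from $v$. The target precision and the word length are
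\[
\alpha_0=\frac{\alpha\varepsilon}{4Ld},\qquad w=\log\Big(2+\frac{d\Delta}{\alpha_0}\Big).
\]

\begin{algorithm}[t]
\caption{Unlearning from a List of Warm Starts}\label{alg:unlearn}
\begin{algorithmic}
\STATE \textbf{Input:} error $\alpha$, unlearning budget $\varepsilon$, failure probability $\eta$; $T_i,\lambda,\zeta$ as in Proposition~\ref{prop:contract}.
\STATE \emph{Training:} run Algorithm~\ref{alg:train} independently $k=\lceil k_0\log(k_0/\eta)\rceil$ times with $J=\lceil\log_4(1+\Delta/\alpha_0)\rceil$. Round all coordinates to multiples of $\sqrt{\alpha_0/d}$ and store the resulting list $V$.
\STATE \emph{Unlearning:}
\WHILE{$V$ is not empty}
\STATE Draw a uniform pivot $v\in V$, set $x=\AGD(v)$, and set $V\leftarrow\{v'\in V:\norm{v'-x}<\frac12\norm{v-x}\}$.
\ENDWHILE
\STATE While $\norm{\nabla\loss(x;\retain)}^2>\mu^2\alpha_0$, set $x\leftarrow\AGD(x)$.
\STATE \textbf{return} $x+\cN(0,\frac{\alpha}{2Ld}I_d)$.
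\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $0\le f<n$, $\alpha>0$, $0<\varepsilon\le d$ and $0<\eta\le\frac12$. Consider admissible retain sets in case (A) of Proposition~\ref{prop:contract}, and strongly admissible ones in case (B). On each of them, Algorithm~\ref{alg:unlearn} satisfies $(q,q\varepsilon)$-approximate unlearning for all $q>1$ and has expected error at most $\alpha$. Training applies each map $T_i$ exactly $kJK$ times and stores $\cO(kdw)$ bits.

With probability at least $1-\eta$ over training, simultaneously for all these retain sets, unlearning takes
\[
\cO\bigg(\sqrt\kappa\,\log\Big(2\kappa k+\frac{\lambda\kappa}{\zeta^4}\cdot\frac{d\,\cE(\retain)}{\mu\alpha\varepsilon}\Big)\bigg)
\]
passes and $\cO(kd)$ further arithmetic operations in expectation.
\end{theorem}

The time bound involves neither $\Delta$ nor the forget losses. Because it is simultaneous, it holds even if the deletion request is chosen after seeing the state. For independent retained samples with strongly convex losses, Proposition~1 of \citet{allouah2025} turns the error bound into a bound on the population risk.

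In case (A), the choice $\lambda=(1-\zeta)/\kappa$ gives $k=\cO_\zeta\big((n/m)^{(1+6\zeta)\kappa}\log\frac1\eta\big)$. In particular, polynomially many models suffice for $f=\cO(n\log(d)/\kappa)$. In case (B), take $\lambda=f/(2n)$ and $\zeta=\eta=\frac1{10}$. Then $k$ is bounded by an absolute constant for all $1\le f\le0.99n$ and all $\kappa$. The time bound then depends on the data through $\frac fn\cE(\retain)$, as in Theorem~2 of \citet{allouah2025}, but without the condition $f=\cO(n/\kappa)$. The proof is in Appendix~\ref{app:upper}.

\section{Time--Space Lower Bounds \& Deletion Capacity}

An exponentially long list may look wasteful, since Algorithm~\ref{alg:unlearn} never reads the forget set. Our main lower bound shows that it is necessary. We say that a scheme is \emph{$(\alpha,\bar\cE)$-accurate} if its error is at most $\alpha$ with probability at least $\frac12$, for every training set and every admissible $\retain$ with $\cE(\retain)\le\bar\cE$. No certification is required. We count queries in the worst case. Guarantees in expectation reduce to this form by Markov's inequality. Below, $c$ and $C$ are sufficiently small and sufficiently large absolute constants.

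\begin{theorem}\label{th:lower}
Let $\kappa\ge144$, $m\ge\kappa^2$ and $\alpha,\bar\cE>0$. For an integer $s\in[72,\kappa/2]$, put
\[
N_s=\max\Big\{\Big\lfloor\frac nm\Big\rfloor^{\kappa-s-2},\ \frac12\Big(\frac nm\Big)^{\kappa/4}\Big\},
\qquad
\Lambda=\log\frac{\min\{\mu\Delta,\sqrt{\bar\cE\Delta}\}}{C\kappa^4(n/m)^2\,\alpha}.
\]
Assume that $\Lambda\ge C$ and $d\ge C\kappa^2\Lambda^2$. Then every $(\alpha,\bar\cE)$-accurate scheme with $M$ bits satisfies the following.
\begin{enumerate}[label=(\alph*),leftmargin=9mm]
\item If $M\le c\,dN_s/s$, it needs at least $c\sqrt s\,\Lambda$ passes.
\item If $M\le c\,dN_s$, it needs at least $c\,s\,\Lambda$ evaluations.
\end{enumerate}
\end{theorem}

However small $\bar\cE$ is, $\Lambda$ grows like $\frac12\log\Delta$. For $s=\lceil\zeta\kappa\rceil$ and large $\Delta$, the two bounds therefore equal the cost of retraining, up to a factor depending only on $\zeta$. When $n/m\ge2$ is an integer, Theorems~\ref{th:upper} and~\ref{th:lower} thus place the threshold at
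\[
M=d\,\Big(\frac n{n-f}\Big)^{(1\pm o(1))\kappa}\qquad(\kappa\to\infty),
\]
up to the word length $w$. For example, being ready to delete half of the data takes $2^{(1\pm o(1))\kappa}$ models. Solving for $f$ gives the capacity.

\begin{corollary}\label{cor:capacity}
Under the assumptions of Theorem~\ref{th:lower}, let $0<\varepsilon\le d$ and $M/d\ge C(\kappa w)^2$.
\begin{enumerate}[label=(\roman*),leftmargin=9mm]
\item If $f\le n\big(1-(d/M)^{1/(4\kappa)}\big)$, then Algorithm~\ref{alg:unlearn} with $\eta=\frac1{10}$ fits in $M$ bits. Its bound on the number of passes is $\cO\big(\sqrt\kappa\log(\frac Md+\frac{d\bar\cE}{\mu\alpha\varepsilon})\big)$ whenever $\cE(\retain)\le\bar\cE$.
\item If $f\ge n\big(1-(d/M)^{6/\kappa}\big)$, then every $(\alpha,\bar\cE)$-accurate scheme with $M$ bits needs $\Omega(\sqrt\kappa\,\Lambda)$ passes.
\end{enumerate}
\end{corollary}

When $\Lambda$ dominates the logarithm in (i), the capacity is therefore $n(1-(d/M)^{\Theta(1/\kappa)})$ for every time budget between these two bounds. For $\log(M/d)\le\kappa$, it is $\Theta(\frac n\kappa\log\frac Md)$. So the fraction $1/\kappa$ is a real barrier for admissible retain sets, and memory moves it only logarithmically.

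In the hard instance, the attacker duplicates about $\kappa$ groups of samples with altered labels. The training set is then consistent with $N_s$ or more different solutions, and the deletion request selects one of them. Near each solution, the retained losses contain an independent hard optimization problem about which the forget set says nothing. The trainer must store a solution for most of these problems, or leave the selected one to the unlearner.

The same construction bounds the capacity when every loss is strongly convex.

\begin{theorem}\label{th:lower-strong}
Let $\kappa\ge144$ and $\Delta\ge\bar\cE/\mu^2$, and put
\[
D=\Big\lceil\log_2\Big(C\kappa\Big(1+\frac Md\Big)\Big)\Big\rceil,\qquad
\Lambda'=\log\Big(\frac fn\cdot\frac{\bar\cE}{C\kappa^{3/2}D^2\mu\alpha}\Big).
\]
Assume that $\min\{f,\frac m3,\frac d4\}\ge D$, $\Lambda'\ge C$ and $d\ge C\kappa^2\Lambda'^2$. Every scheme with $M$ bits that is $(\alpha,\bar\cE)$-accurate on strongly admissible retain sets needs at least $c\sqrt\kappa\,\Lambda'$ passes.
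\end{theorem}

Under these assumptions, $T$ passes can delete at most $C\kappa^{3/2}D^2\cdot n\,(\mu\alpha/\bar\cE)\,e^{\cO(T/\sqrt\kappa)}$ samples. This upper bound holds for every unlearning budget, and memory enters it only through a logarithm. Table~\ref{tab:summary} collects the results. The proofs for this section are in Appendix~\ref{app:lower}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{llll}
\toprule
Scheme & Deletions & Memory & Passes\\
\midrule
\multicolumn{4}{l}{\emph{Admissible retain sets}}\\
Algorithm~\ref{alg:unlearn} & $f<n$ & $k\approx(n/m)^{(1+\zeta)\kappa}$ models & $\cO\big(\sqrt\kappa\log(k+\frac{d}{\varepsilon}\frac{\bar\cE}{\mu\alpha})\big)$\\
Any (Theorem~\ref{th:lower}) & $f<n$ & $\lesssim\frac d\kappa\lfloor n/m\rfloor^{(1-\zeta)\kappa}$ bits & $\Omega(\sqrt\kappa\,\Lambda)$, \ $\Lambda\sim\frac12\log\Delta$\\
\midrule
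\multicolumn{4}{l}{\emph{Strongly admissible retain sets}}\\
\citet{allouah2025} & $f=\cO(n/\kappa)$ & one model & $\cO\big(\kappa\log(1+\frac d\varepsilon\frac{f\bar\cE}{n\mu\alpha})\big)$\\
Algorithm~\ref{alg:unlearn} & $f\le0.99n$ & $\cO(1)$ models & $\cO\big(\sqrt\kappa\log(2+\frac d\varepsilon\frac{f\bar\cE}{n\mu\alpha})\big)$\\
Any (Theorem~\ref{th:lower-strong}) & $f\ge D$ & $M$ bits & $\Omega\big(\sqrt\kappa\log\frac{f\bar\cE}{n\mu\alpha}\big)$\\
\bottomrule
\end{tabular}
\caption{Unlearning time against arbitrary forget data, for fixed $\zeta$ and large $\kappa$. Factors polynomial in $\kappa$ and $D$ are omitted inside the logarithms.}
\label{tab:summary}
\end{table}

\section{Conclusion}

For general smooth convex losses, knowing the forget set does not free unlearning from the limits of robust learning. To resist slow-down attacks, a scheme must keep about one model for each solution that the attacker can plant, and there can be $(\frac n{n-f})^\kappa$ such solutions. Random reweighting finds them at nearly the optimal rate.

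Several questions remain. Our exponents match only up to a constant when $n/m$ is small and not an integer. Our lower bounds do not use certification, so we do not know whether the additive $\sqrt\kappa\log(d/\varepsilon)$ passes spent on it are necessary. They are also oracle bounds, proved with losses that have long descriptions. Structured losses such as least squares escape them, and it would be useful to know which others do. Finally, we treat a single batch of deletions.

\appendix
\section*{Appendix Organization}
Appendix~\ref{app:facts} lists the standard facts that we use. Appendix~\ref{app:train} analyzes training, Appendix~\ref{app:upper} analyzes unlearning, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Standard Facts}\label{app:facts}

Logarithms are natural unless a base is given. A function is $L$-smooth if its gradient is $L$-Lipschitz.

\begin{enumerate}[label=(F\arabic*),leftmargin=11mm]
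\item \emph{Co-coercivity.} If $\ell$ is convex and $L$-smooth, then $\norm{\nabla\ell(x)-\nabla\ell(y)}^2\le L\lin{\nabla\ell(x)-\nabla\ell(y),x-y}$.
\item \emph{Hoeffding's lemma.} If $X$ is centered and lies in an interval of length $u$, then $\log\E e^X\le u^2/8$.
\item \emph{Acceleration} \citep[Theorem~4.4]{beck2009}. On a convex $L$-smooth function with minimizer $\theta^\star$, $t$ accelerated gradient steps from $v$ give suboptimality at most $2L\norm{v-\theta^\star}^2/(t+1)^2$. With $\mu$-strong convexity, this gives $\norm{\AGD(v)-\theta^\star}\le\norm{v-\theta^\star}/10$.
\item \emph{Moreau envelopes.} Let $h$ be closed, proper and $\mu'$-strongly convex, and let $F(p)=\min_z\{h(z)+\frac{L_0}2\norm{p-z}^2\}$, attained at $z(p)$. Then $F$ is $L_0$-smooth and $\frac{\mu'L_0}{\mu'+L_0}$-strongly convex, and it has the same minimizer as $h$. Moreover, $\nabla F(p)=L_0(p-z(p))$, and $z(\cdot)$ is $\frac{L_0}{\mu'+L_0}$-Lipschitz.
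\item \emph{Spherical caps} \citep[Lemma~2.2]{ball1997}. If $u$ is uniform on the unit sphere of $\R^{d'}$ and $v$ is fixed, then $\PP(|\lin{u,v}|>\epsilon\norm v)\le2e^{-d'\epsilon^2/2}$.
\end{enumerate}

\section{Proofs of Theorem~\ref{th:train}, Proposition~\ref{prop:contract} and Corollary~\ref{cor:count}}\label{app:train}

\begin{proof}[Proof of Theorem~\ref{th:train}]
Let $j_\star$ be the largest $j\in\{0,\dots,J\}$ with $R_j^2\ge11\delta/\zeta^3$, or $0$ if there is none. Here $R_J$ and $\cB_J$ are defined by the same formulas as for $j<J$. Then $R_{j_\star}^2\le\max\{4^{-J}\Delta,\,44\delta/\zeta^3\}$. Let $\mathcal G$ be the event that $\theta^\star\in\cB_j$ for all $j\le j_\star$. Since $\theta_{j+1}\in\cB_j$ always holds, on $\mathcal G$ we have
\[
\norm{\theta_J-\theta^\star}\le R_{j_\star}+\sum_{j\ge j_\star}R_j\le3R_{j_\star}.
\]
It thus suffices to prove that $\log(1/\PP(\mathcal G))\le H+4\zeta(H+1)=\log k_0$. If $j_\star=0$, then $\mathcal G$ is certain, so assume $j_\star\ge1$.

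\paragraph{Change of measure.}
The run is a deterministic function of the targets $Z_t$ of all epochs. Call epoch $j$ \emph{active} if $j<j_\star$ and $\theta^\star\in\cB_0\cap\dots\cap\cB_j$. This is determined before the epoch starts. Let $\QQ$ be the law under which $Z_t\sim\cN(\theta^\star,\sigma_j^2I_d)$ in active epochs, the other epochs being unchanged. For the iterates of epoch $j$, put
\[
a_{j,t}=\frac{\norm{x_t-\theta^\star}^2}{2\sigma_j^2},\qquad A_j=\sum_{t=1}^Ka_{j,t},\qquad A=\sum_{j\text{ active}}A_j .
\]
The variable $A$ is bounded, and the chain rule for relative entropy gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\QQ\,\|\,\PP)=\E_\QQ A .
\end{equation}

\paragraph{One step.}
Consider the potential $\Phi=\log\sum_{i=1}^nW_i-\avg_{i\in\retain}\log W_i$. It starts at $\log n$. By the inequality of arithmetic and geometric means, it is always at least $\log|\retain|\ge\log m$.

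Fix step $t$ of an active epoch $j$ and condition on the past. Write $\sigma=\sigma_j$, $x=x_t$, $Z=Z_t$ and $\pi_i=W_i/\sum_lW_l$, so that $x=\sum_i\pi_iy_i$. Expanding $\norm{y_i-Z}^2$ around $x$ shows that the increment of $\Phi$ is
\[
\avg_{i\in\retain}\frac{\norm{y_i-Z}^2}{2\sigma^2}-\frac{\norm{x-Z}^2}{2\sigma^2}
+\log\sum_i\pi_i\exp\Big(\frac{\lin{y_i-x,Z-x}}{\sigma^2}-\frac{\norm{y_i-x}^2}{2\sigma^2}\Big).
\]
Under $\QQ$, the first two terms together have expectation $\avg_{i\in\retain}\norm{y_i-\theta^\star}^2/(2\sigma^2)-a_{j,t}$. Since $\theta^\star\in\cB_j$, projecting onto $\cB_j$ does not increase distances to $\theta^\star$. By~\eqref{eq:contract}, this expectation is therefore at most
\[
(1-\lambda)a_{j,t-1}+\frac{\lambda\delta}{2\sigma^2}-a_{j,t}.
\]
By Jensen's inequality and the Gaussian moment generating function, the third term has expectation at most
\[
\log\sum_i\pi_i\exp\Big(\frac{\lin{y_i-x,\theta^\star-x}}{\sigma^2}\Big)\le\frac18\Big(\frac{2R_j\norm{\theta^\star-x}}{\sigma^2}\Big)^2=\beta^2a_{j,t}.
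\]
The inequality is (F2): the exponent is centered under $\pi$, and all $y_i$ lie in $\cB_j$. Hence the conditional expected increment of $\Phi$ is at most
\begin{equation}\label{eq:step}
(1-\lambda)a_{j,t-1}-(1-\beta^2)a_{j,t}+\frac{\lambda\beta^2\delta}{2R_j^2}.
\end{equation}

\paragraph{Summing over all scales.}
Over one active epoch, the bounds~\eqref{eq:step} add up to at most $a_{j,0}-(\lambda-\beta^2)A_j+\lambda K\beta^2\delta/(2R_j^2)$. We have $a_{0,0}\le\beta^2/2$. By convexity of the squared norm,
\begin{equation}\label{eq:avg}
\frac{\norm{\theta_{j+1}-\theta^\star}^2}{2\sigma_j^2}\le\frac{A_j}K .
\end{equation}
Since $\sigma_{j+1}=\sigma_j/2$, this gives $a_{j+1,0}\le4A_j/K\le\zeta\lambda A_j$. The active epochs form an initial segment, over which $\Phi$ decreases by at most $\log(n/m)=\lambda H$. Taking expectations and using $\beta^2=\zeta\lambda$, we obtain
\[
-\lambda H\le\frac{\zeta\lambda}2-(1-2\zeta)\lambda\,\E_\QQ A+\frac{\lambda K\beta^2\delta}2\sum_{j<j_\star}R_j^{-2}.
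\]
Now $32(H+1)/\zeta^2\le K\beta^2\le33(H+1)/\zeta^2$ and $\delta\sum_{j<j_\star}R_j^{-2}\le\delta/(3R_{j_\star}^2)\le\zeta^3/33$. Thus $(1-2\zeta)\E_\QQ A\le H+\zeta(H+1)$. As $\zeta\le\frac1{10}$,
\begin{equation}\label{eq:budget}
\E_\QQ A\le H+3.75\,\zeta H+1.25\,\zeta\le2(H+1).
\end{equation}

\paragraph{Conclusion.}
If $\mathcal G$ fails, some active epoch $j$ has $\norm{\theta_{j+1}-\theta^\star}>R_j/2$. By~\eqref{eq:avg}, this forces $A\ge K\beta^2/8\ge4(H+1)/\zeta^2$. Markov's inequality and~\eqref{eq:budget} give $\omega:=\QQ(\mathcal G^c)\le\zeta^2/2$. The binary entropy of $\omega$ is at most $2\sqrt\omega\le1.5\,\zeta$. The data processing inequality for the indicator of $\mathcal G$ therefore gives
\[
\mathrm{KL}(\QQ\,\|\,\PP)\ge(1-\omega)\log\frac1{\PP(\mathcal G)}-1.5\,\zeta .
\]
With~\eqref{eq:kl} and~\eqref{eq:budget}, we conclude that
\[
\log\frac1{\PP(\mathcal G)}\le\frac{H+3.75\,\zeta H+2.75\,\zeta}{1-\zeta^2/2}\le H+4\zeta(H+1).\qedhere
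\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
Write $\gamma=\lambda/\mu$, $e=\theta-\theta^\star$, $\cE=\cE(\retain)$ and $\loss=\loss(\cdot\,;\retain)$. Averages are over $\retain$.

\emph{Case (A).} By Young's inequality, (F1) and $\nabla\loss(\theta^\star)=0$,
\[
\avg\norm{\nabla\ell_i(\theta)}^2\le\frac{\avg\norm{\nabla\ell_i(\theta)-\nabla\ell_i(\theta^\star)}^2}{1-\zeta}+\frac\cE\zeta\le\frac{L}{1-\zeta}\lin{\nabla\loss(\theta),e}+\frac\cE\zeta .
\]
Since $\gamma L\le1-\zeta$ and $\lin{\nabla\loss(\theta),e}\ge\mu\norm e^2$, expanding the square gives
\[
\avg\norm{T_i(\theta)-\theta^\star}^2\le\norm e^2-\gamma\lin{\nabla\loss(\theta),e}+\gamma^2\cE/\zeta\le(1-\lambda)\norm e^2+\lambda\delta .
\]

\emph{Case (B).} For $i\in\retain$, let $P_i(\theta)$ minimize $\gamma\ell_i(y)+\frac12\norm{y-\theta}^2$. The map $P_i$ is $\frac1{1+\lambda}$-Lipschitz by (F4), and $P_i(\theta^\star+\gamma\nabla\ell_i(\theta^\star))=\theta^\star$. The gradients at $\theta^\star$ average to zero, so
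\[
\avg\norm{P_i(\theta)-\theta^\star}^2\le\frac{u^2}{(1+\lambda)^2},\qquad u^2:=\norm e^2+\gamma^2\cE .
\]
The objective defining $P_i$ has condition number at most $1+\lambda\kappa$. The stated number of gradient steps, of size $1/(1+\lambda\kappa)$, thus ensures $\norm{T_i(\theta)-P_i(\theta)}\le\frac\lambda{30}\norm{\theta-P_i(\theta)}$. The root mean square of $\norm{\theta-P_i(\theta)}$ is at most $2u$. By Minkowski's inequality and $\lambda\le\frac12$,
\[
\big(\avg\norm{T_i(\theta)-\theta^\star}^2\big)^{1/2}\le\Big(\frac1{1+\lambda}+\frac\lambda{15}\Big)u\le\Big(1-\frac{3\lambda}5\Big)u\le\sqrt{1-\lambda}\;u .
\]
This implies~\eqref{eq:contract}, because $\gamma^2\cE\le\lambda\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Use case (A) with $\lambda=(1-\zeta)/\kappa$, so that $\delta=0$. There are finitely many minimizers, so for large $J$ the balls of radius $3\cdot2^{-J}\sqrt\Delta$ around them are disjoint. The law of $\theta_J$ does not depend on $\retain$ and gives each ball mass at least $1/k_0$. Hence there are at most $k_0$ minimizers, and $k_0\to(n/m)^\kappa$ as $\zeta\to0$.

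For equality, let $d=\kappa$ and $b=n/m$. Take $m/\kappa$ copies of the loss $\frac L2(\lin{e_j,\theta}-v)^2$ for each coordinate vector $e_j$ and each $v\in\{0,\dots,b-1\}$. Retaining one value $v$ for each coordinate gives $m$ samples with average Hessian $\mu I_d$ and zero interpolation error. The $b^\kappa$ choices have distinct minimizers.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\begin{proof}
Write $\theta^\star=\theta^\star_{\retain}$.

\paragraph{Certification and error.}
For any stored list, the last loop ends by (F3). Strong convexity then gives $\norm{x-\theta^\star}^2\le\alpha_0$. The same holds for the scheme trained on $\retain$ alone. Both outputs are therefore mixtures of Gaussians with covariance $\frac\alpha{2Ld}I_d$, whose centers are within $2\sqrt{\alpha_0}$ of each other. Any two such Gaussians have R\'enyi divergence at most $q\cdot4\alpha_0\cdot Ld/\alpha=q\varepsilon$. The bound passes to the mixtures because $\exp((q-1)\mathrm D_q)$ is jointly convex. By smoothness, the expected error is at most $\frac L2(\alpha_0+\frac\alpha{2L})\le\alpha$.

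\paragraph{Memory.}
Every run ends within $2\sqrt\Delta$ of the origin, so each rounded coordinate takes $\cO(w)$ bits.

\paragraph{The list covers all retain sets.}
To each retain set under consideration, attach the ball around its minimizer given by Theorem~\ref{th:train} and Proposition~\ref{prop:contract}. Scan these finitely many balls by increasing radius, and keep each one that is disjoint from those already kept. One run lands in any given ball with probability at least $1/k_0$, so at most $k_0$ balls are kept. With probability at least $1-k_0e^{-k/k_0}\ge1-\eta$, every kept ball contains one of the $k$ runs.

Every ball meets a kept ball of no larger radius, so its center is within three times its radius of some run. After rounding, for every retain set, the stored model $v^\star$ nearest to $\theta^\star$ satisfies
\begin{equation}\label{eq:cover}
\norm{v^\star-\theta^\star}^2=\cO\Big(\alpha_0+\frac{\lambda\,\cE(\retain)}{\zeta^4\mu^2}\Big).
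\end{equation}

\paragraph{Selection.}
Consider a round with pivot $v$, and let $u=\norm{v-\theta^\star}$. By (F3), $\norm{x-\theta^\star}\le0.1u$ and $0.9u\le\norm{v-x}\le1.1u$. Every survivor $v'$ thus has $\norm{v'-\theta^\star}<0.65u$, so it is strictly closer to $\theta^\star$ than the pivot. The pivot is uniform, so the size of $V$ is at least halved in expectation. Selection therefore takes $\cO(\log2k)$ rounds and $\cO(kd)$ operations on the list in expectation.

In the round that removes $v^\star$, we have $\norm{v^\star-\theta^\star}\ge0.45u-0.1u=0.35u$. Later pivots are closer to $\theta^\star$ than this one. Hence the last $x$ of the selection loop satisfies $\norm{x-\theta^\star}\le0.1u\le\norm{v^\star-\theta^\star}$.

\paragraph{Refinement.}
The last loop stops at the latest when $\norm{x-\theta^\star}^2\le\alpha_0/\kappa^2$. By (F3), this takes $\cO(\log(2+\kappa^2\norm{v^\star-\theta^\star}^2/\alpha_0))$ calls to $\AGD$. Each call costs $\cO(\sqrt\kappa)$ passes. Substituting~\eqref{eq:cover} and the value of $\alpha_0$ gives the stated bound.
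\end{proof}

\section{Proofs of Theorems~\ref{th:lower} and~\ref{th:lower-strong} and Corollary~\ref{cor:capacity}}\label{app:lower}

We first build a function that reveals its minimizer one block at a time. We then place many independent copies of it in one training set, and show that a short state cannot help with most of them.

\subsection{A chain of hidden vectors}

Fix $\tau\in(0,\frac12]$, $r>0$ and integers $B,d'\ge1$. Write $p=(p_1,\dots,p_B)$ with $p_t\in\R^{d'}$, and set
\[
r_t=r(1-\tau)^{t-1},\qquad L_0=16\mu/\tau^2,\qquad\cK=\{z:\norm{z_t}\le r_t\text{ for all }t\}.
\]
A \emph{key} is a tuple $U=(u_1,\dots,u_B)$ of unit vectors of $\R^{d'}$. Define
\begin{align}
h_U(z)&=4\mu\sum_{j=1}^Br_j\max\Big\{0,\ \max_{t\le j}\big(r_t-\lin{u_t,z_t}\big)\Big\},\nonumber\\
F_U(p)&=\min_{z\in\cK}\Big\{h_U(z)+2\mu\norm z^2+\frac{L_0}2\norm{p-z}^2\Big\}.\label{eq:moreau}
\end{align}
For $I\subseteq[B]$, define $h_U^I$ and $F_U^I$ in the same way, keeping only the terms $r_t-\lin{u_t,z_t}$ with $t\in I$. The function $F_0:=F_U^\varnothing$ does not depend on $U$. Let $\Psi_U=F_U-F_0$. We say that $p$ \emph{hits} $u_t$ if $|\lin{u_t,p_t}|>\frac\tau4\norm{p_t}$.

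\begin{lemma}\label{lem:chain}
\begin{enumerate}[label=(\roman*),leftmargin=9mm]
\item $F_U$ and $F_0$ are $L_0$-smooth and $3\mu$-strongly convex. The minimizer of $F_U$ is $p_U^\star=(r_tu_t)_{t\le B}$, and $\norm{p_U^\star}^2\le r^2/\tau$.
\item $0\le\Psi_U\le8\mu r^2/\tau$ and $\norm{\nabla\Psi_U}^2\le16\mu^2r^2/\tau^3$ everywhere.
\item Let $\cH\subseteq[B]$ be nonempty, and suppose that $p$ hits no $u_t$ with $t\in\cH$. Let $I=([B]\setminus\cH)\cup\{\min\cH\}$. Then $F_U$ and $F_U^I$ have the same value and gradient at $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The regularity follows from (F4), since $4\mu L_0/(4\mu+L_0)\ge3\mu$. At $p_U^\star\in\cK$, all terms in all maxima vanish. Choosing the term $t=j$ in the $j$-th maximum shows that $-4\mu p_U^\star\in\partial h_U(p_U^\star)$. So $p_U^\star$ minimizes $h_U+2\mu\norm\cdot^2$, and hence $F_U$. Finally, $\sum_tr_t^2\le r^2/\tau$.

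(ii) Fix $p$ and let $z^I$ attain the minimum defining $F_U^I(p)$. The optimality condition reads
\[
z^I=\proj_\cK\frac{L_0p-\xi}{L_0+4\mu}\qquad\text{for some }\xi\in\partial h_U^I(z^I).
\]
Every such subgradient has $\norm{\xi_t}\le4\mu\sum_{j\ge t}r_j\le4\mu r_t/\tau$, and $\xi=0$ for $I=\varnothing$. The projection acts block by block and is non-expansive, so
\begin{equation}\label{eq:move}
\norm{z_t^I-z_t^\varnothing}\le\frac{4\mu r_t}{\tau L_0}=\frac{\tau r_t}4 .
\end{equation}
Since $\nabla\Psi_U(p)=L_0(z^\varnothing-z^{[B]})$, the gradient bound follows. The value bound holds because $0\le h_U\le4\mu\cdot(r/\tau)\cdot2r$ on $\cK$.

(iii) Let $t_0=\min\cH$. The block $z_t^\varnothing$ is a multiple of $p_t$ of norm at most $r_t$. With~\eqref{eq:move}, this gives $|\lin{u_t,z_t^I}|\le\tau r_t/2$ for all $t\in\cH$. For $t\in\cH\setminus\{t_0\}$, we get
\[
r_t-\lin{u_t,z^I_t}\le\Big(1+\frac\tau2\Big)(1-\tau)r_{t_0}\le\Big(1-\frac\tau2\Big)r_{t_0}\le r_{t_0}-\lin{u_{t_0},z^I_{t_0}} .
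\]
Every maximum that contains the term $t$ also contains the term $t_0$. Thus $h_U(z^I)=h_U^I(z^I)$, while $h_U\ge h_U^I$ everywhere. So $z^I$ also attains the minimum in~\eqref{eq:moreau}, with the same value. The gradients agree by (F4).
\end{proof}

\subsection{The training set}

Let $\mu_0\in\{0,\mu\}$, $0<\nu\le\mu$ and $R>0$, and set $r^2=\nu\tau^3R^2/(128\mu)$. Take integers $D\ge0$, $b\ge2$ and $G,n_v,n_c\ge1$. With $\rho=n_v/m$ and $\varphi=n_c/m$, assume that
\begin{equation}\label{eq:counts}
Dn_v+Gn_c\le m,\qquad D(b-1)n_v\le f,\qquad\varphi\ge\frac{18}{\tau^2\kappa},\qquad\rho\ge\frac1\kappa\ \text{ if }\mu_0=0 .
\end{equation}
The model is $\theta=(a,p^1,\dots,p^G)$, where $a\in\R^D$, $p^g\in\R^{Bd'}$ and $d'=\lfloor(d-D)/(GB)\rfloor$. On any remaining coordinates, we add $\frac\mu2\norm\cdot^2$ to every loss and ignore them from now on.

An \emph{address} is a vector $x\in\{0,\dots,b-1\}^D$. There are $N=b^D$ addresses. Let $a_x=2Rx$ and
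\[
\chi_x(a)=\big(1-\norm{a-a_x}^2/R^2\big)_+^2 .
\]
These bumps are positive on disjoint open balls, and vanish with their gradients elsewhere. They satisfy $\norm{\nabla\chi_x}\le2/R$ and, almost everywhere, $\norm{\nabla^2\chi_x}\le8/R^2$. Given a key $U_{x,g}$ for each address $x$ and each $g\in[G]$, let
\[
\Gamma_g(a,p)=\frac\nu2\norm a^2+F_0(p)-\frac{\mu_0}2\norm p^2+\sum_x\chi_x(a)\,\Psi_{U_{x,g}}(p).
\]
Put $L_1=L-\mu_0$ and $R'=2R(\rho L_1+\mu_0+G\nu)/(\rho L_1)$. Each loss is $\frac{\mu_0}2\norm\theta^2$ plus one of the following terms.
\begin{itemize}[leftmargin=7mm]
\item \emph{Voters:} $\frac{L_1}2(a_j-R'v)^2$, with $n_v$ copies for each coordinate $j\in[D]$ and each $v\in\{0,\dots,b-1\}$.
\item \emph{Carriers:} $\frac1\varphi\Gamma_g(a,p^g)$, with $n_c$ copies for each $g\in[G]$.
\item \emph{Fillers:} $0$, with enough copies to reach $n$ samples.
\end{itemize}
The retain set $\cS_x$ consists of the voters $(j,x_j)$, all carriers, and enough fillers to reach $m$ samples. This is possible by~\eqref{eq:counts}. The training set does not depend on $x$, and the forget set does not depend on the keys.

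\begin{lemma}\label{lem:data}
Every loss is convex and $L$-smooth, and is $\mu$-strongly convex if $\mu_0=\mu$. For every address $x$, the loss $\loss(\cdot\,;\cS_x)$ is $\mu$-strongly convex, with minimizer $\theta_x^\star=(a_x,p^\star_{U_{x,1}},\dots,p^\star_{U_{x,G}})$. Moreover, $\norm{\theta_x^\star}^2\le\norm{a_x}^2+GR^2$ and
\begin{equation}\label{eq:interp}
\cE(\cS_x)\le\frac{(\mu_0+G\nu)^2\norm{a_x}^2}\rho+\frac{G\,(\nu^2\norm{a_x}^2+\mu_0^2R^2)}\varphi .
\end{equation}
\end{lemma}

\begin{proof}
The gradient of $\Gamma_g$ is locally Lipschitz, so it suffices to bound its Hessian almost everywhere. At most one bump is active at any point. By Lemma~\ref{lem:chain} and the choice of $r$, the blocks of the Hessian satisfy the following.
\begin{itemize}[leftmargin=7mm]
\item The $aa$ block differs from $\nu I$ by at most $\frac8{R^2}\cdot\frac{8\mu r^2}\tau\le\frac\nu2$ in norm.
\item The $ap$ block has squared norm at most $\frac4{R^2}\cdot\frac{16\mu^2r^2}{\tau^3}=\frac{\nu\mu}2$.
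\item The $pp$ block is a convex combination of $\nabla^2F_0$ and some $\nabla^2F_U$, minus $\mu_0I$.
\end{itemize}
In a direction $v=(v_a,v_p)$, the cross term is therefore at most $\frac\nu2\norm{v_a}^2+\mu\norm{v_p}^2$ in absolute value. Hence
\[
(2\mu-\mu_0)\norm{v_p}^2\le v^\top\nabla^2\Gamma_g\,v\le2\nu\norm{v_a}^2+(L_0+\mu-\mu_0)\norm{v_p}^2 .
\]
So $\Gamma_g$ is convex, and the carrier losses have smoothness at most $(L_0+\mu)/\varphi\le L$. The other losses are clearly convex and $L$-smooth. If $\mu_0=\mu$, all losses are $\mu$-strongly convex. If $\mu_0=0$, the retained average has curvature at least $\rho L\ge\mu$ in $a$ from the voters, and at least $2\mu$ in each $p^g$ from the carriers.

The retained average is
\[
\frac{\rho L_1}2\norm{a-R'x}^2+\frac{\mu_0+G\nu}2\norm a^2+\sum_g\Big(F_0(p^g)+\sum_y\chi_y(a)\Psi_{U_{y,g}}(p^g)\Big).
\]
At $a=a_x$, we have $\chi_x=1$, the other bumps vanish, and all bumps have zero gradient. The gradient at $\theta_x^\star$ thus vanishes, in $a$ by the choice of $R'$ and in $p^g$ by Lemma~\ref{lem:chain}(i). The norm bound follows from $r^2/\tau\le R^2$.

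The retained gradients at $\theta_x^\star$ have mean zero, so subtracting the common vector $\mu_0\theta_x^\star$ can only increase their mean square. After this subtraction, a voter for coordinate $j$ contributes $-(\mu_0+G\nu)(a_x)_j/\rho$ in that coordinate. A carrier of type $g$ contributes $(\nu a_x,-\mu_0p^\star_{U_{x,g}})/\varphi$ in $(a,p^g)$, and a filler contributes $0$. These types have weights $\rho$ and $\varphi$ in $\cS_x$, which gives~\eqref{eq:interp}.
\end{proof}

\subsection{A short state does not help}

\begin{lemma}\label{lem:query}
Let $32\le\Lambda_0\le\log(\mu r^2/(8\alpha))$ and $B=\lfloor\Lambda_0/(4\tau)\rfloor$. Assume that
\[
d\ge\max\{4D,\ 128\,GB\tau^{-2}\log(2eB)\}\qquad\text{and}\qquad M\le Nd\tau^2/1024 .
\]
Suppose that a scheme with $M$ bits has error at most $\alpha$ with probability at least $\frac12$, for all keys and all retain sets $\cS_x$. Then it makes more than $GB/16$ evaluations in the worst case. If $G=1$, the same holds for passes.
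\end{lemma}

\begin{proof}
The assumptions give $B\ge16$, $GBd'\ge d/2$ and $d'\tau^2\ge64\log(2eB)$. We reveal everything except the keys, so only evaluations of carriers matter. When $G=1$, a pass is equivalent to one such evaluation. An evaluation of a carrier of type $g$ at $\theta$ depends on the keys only through the value and gradient of $F_{U_{y,g}}$ at $p^g$, for at most one address $y$ determined by $a$. We call this a \emph{query} to the key $(y,g)$. Suppose that the scheme makes at most $GB/16$ queries.

Draw all $NGB$ key vectors independently and uniformly from the unit sphere. Train once, and run the unlearner from the resulting state for each of the $N$ addresses. The expected fraction of runs with error at most $\alpha$ is at least $\frac12$. So at least $N/4$ runs succeed with probability at least $\frac13$.

Now fix the random coins and a string of $M$ bits, independently of the keys, and use that string as the state. We will show that
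\begin{equation}\label{eq:fixed}
\PP(\text{at least }N/4\text{ runs succeed})\le e^{-X},\qquad X:=Nd\tau^2/1024 .
\end{equation}
A union bound over the strings then gives $\frac13\le2^Me^{-X}\le(2/e)^X$. This is a contradiction, because $X\ge Bd'\tau^2/1024\ge\log(32e)>4$.

\paragraph{Exposing the keys.}
Execute the $N$ runs one after another. After run $x$, make $G$ extra queries, one to each key $(x,g)$ at the part $p^g$ of its output. In total there are at most $NG(B/16+1)\le NGB/8$ queries.

Initially all key vectors are \emph{hidden}. At each query, we first expose every hidden vector of the queried key that the query hits, and count these as \emph{lucky}. We then expose the first remaining hidden vector of that key, if there is one. By Lemma~\ref{lem:chain}(iii), the correct answer is that of $F_U^I$, where $I$ is the set of indices exposed so far in that key.

If run $x$ succeeds, strong convexity puts its output within $\sqrt{2\alpha/\mu}$ of $\theta_x^\star$. This is at most $r_B/2$, since $r_B^2\ge r^2e^{-4\tau B}\ge8\alpha/\mu$. Each block of the output then satisfies $\lin{u_t,p_t}\ge r_t/2\ge\norm{p_t}/3$, so it hits its key vector. All $GB$ vectors at address $x$ are thus exposed after the extra queries. Hence $N/4$ successes expose at least $NGB/4$ vectors. Each query exposes at most one vector that is not lucky, so at least $Y:=\lceil NGB/8\rceil$ are lucky.

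\paragraph{Lucky vectors are rare.}
Record the first $Y$ lucky vectors as pairs (query number, block index), in lexicographic order. There are at most $\binom{YB}Y\le(eB)^Y$ possible records. Fix one, and consider the following scripted execution. At each query, it exposes the hidden vectors named by the record, whether they are hit or not. It then exposes the first remaining hidden vector and answers with $F_U^I$.

The scripted execution never inspects a vector that stays hidden. So whenever the record names a hidden vector, that vector is uniform and independent of the query and of everything exposed earlier. By (F5), the probability that all $Y$ pairs name hidden vectors that are hit is at most $(2e^{-d'\tau^2/32})^Y$.

If the true execution has this record, then the two executions make the same queries up to its last pair, and the event above occurs. A union bound over the records bounds the probability in~\eqref{eq:fixed} by
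\[
\big(2eB\,e^{-d'\tau^2/32}\big)^Y\le e^{-Yd'\tau^2/64}\le e^{-Nd\tau^2/1024}.\qedhere
\]
\end{proof}

\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $\mu_0=0$ and $n_v=\lceil m/\kappa\rceil$. Since $m\ge\kappa^2$, we have $\frac1\kappa\le\rho\le\frac1{\kappa-1}$. For the two parts, choose
\[
\text{(a)}\quad G=1,\ \ n_c=sn_v,\ \ \tau=\sqrt{18/s};\qquad\qquad
\text{(b)}\quad G=\lfloor s/72\rfloor,\ \ n_c=72n_v,\ \ \tau=\tfrac12 .
\]
Let $D_0=\lfloor\kappa\rfloor-s-1$, so that $D_0\ge\kappa-s-2\ge\kappa/2-2$. For any $D\le D_0$, we have $Dn_v+Gn_c\le(\kappa-1)n_v\le m$.

If $f\ge m$, take $b=\lfloor n/m\rfloor$ and $D=D_0$. Then $D(b-1)n_v\le(b-1)m\le f$. As $\lfloor z\rfloor\ge z^{0.6}$ for $z\ge2$ and $0.6D_0\ge\kappa/4$, we get $N\ge N_s$.

If $f<m$, take $b=2$ and $D=\min\{D_0,\lfloor f/n_v\rfloor\}$. Here $2^{D_0}\ge(n/m)^{\kappa/4}$, and
\[
\lfloor f/n_v\rfloor\ge(\kappa-1)\frac fm-1\ge(\kappa-1)\log\frac nm-1 .
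\]
Since $\lfloor n/m\rfloor=1$, we again get $N\ge N_s$. In both cases, \eqref{eq:counts} holds and $b\le2n/m$.

Set $R^2=\Delta/(4b^2\kappa)$ and $\nu=\min\{\mu,\sqrt{\bar\cE/(2\kappa^3\Delta)}\}$. By Lemma~\ref{lem:data}, $\norm{\theta_x^\star}^2\le4b^2R^2(D+G)\le\Delta$ and $\cE(\cS_x)\le2\kappa^3\nu^2\Delta\le\bar\cE$. So every $\cS_x$ is admissible, and the scheme must be accurate on it. Since $\tau\ge\kappa^{-1/2}$, for large $C$ we have
\[
\frac{\mu r^2}{8\alpha}=\frac{\nu\tau^3R^2}{1024\,\alpha}\ge\frac{\min\{\mu\Delta,\sqrt{\bar\cE\Delta}\}}{C\kappa^4(n/m)^2\alpha}=e^\Lambda .
\]
Apply Lemma~\ref{lem:query} with $\Lambda_0=\Lambda$. Its dimension condition holds because $D\le\kappa$ and $GB\tau^{-2}\log(2eB)=\cO(\kappa^{3/2}\Lambda\log(\kappa\Lambda))$. Its memory condition is the hypothesis of (a) or (b). Finally, $GB=\Omega(\sqrt s\,\Lambda)$ in (a) and $GB=\Omega(s\Lambda)$ in (b).
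\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower-strong}]
Take $D$ as in the statement, and
\[
\mu_0=\nu=\mu,\quad G=1,\quad b=2,\quad\tau=\frac6{\sqrt\kappa},\quad n_c=\Big\lceil\frac m2\Big\rceil,\quad n_v=\Big\lfloor\frac{\min\{f,m/3\}}D\Big\rfloor .
\]
Then~\eqref{eq:counts} holds, $\rho\ge f/(6Dn)$, and $M\le2^Dd\tau^2/1024$. Since $\norm{a_x}^2\le4R^2D$, inequality~\eqref{eq:interp} gives
\[
\cE(\cS_x)\le26\mu^2R^2D/\rho\le156\mu^2R^2D^2n/f .
\]
Choose $R$ so that the right-hand side equals $\bar\cE$. Then $\norm{\theta_x^\star}^2\le5R^2D\le\bar\cE/\mu^2\le\Delta$, so every $\cS_x$ is strongly admissible. Also, $\mu r^2/(8\alpha)=\mu\tau^3R^2/(1024\alpha)\ge e^{\Lambda'}$ for large $C$. Lemma~\ref{lem:query} with $\Lambda_0=\Lambda'$ gives more than $B/16=\Omega(\sqrt\kappa\,\Lambda')$ passes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
(i) The hypothesis says that $n/m\le(M/d)^{1/(4\kappa)}$. Use case (A) with $\zeta=\frac1{10}$ and $\lambda=0.9/\kappa$. Then $k_0\le1.5\,(M/d)^{0.39}$, so $k=\cO(\sqrt{M/d})$. Since $w\le\sqrt{M/(Cd)}$, the state fits in $M$ bits. The time bound is that of Theorem~\ref{th:upper}.

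(ii) The hypothesis says that $n/m\ge(M/d)^{6/\kappa}$. With $s=\lfloor\kappa/2\rfloor$, we get $N_s\ge\frac12(M/d)^{3/2}\ge\frac12\sqrt C\,\kappa M/d$. Theorem~\ref{th:lower}(a) applies once $C\ge c^{-2}$.
\end{proof}

\begin{remark}[Independent retained samples]
Lemma~\ref{lem:query} also applies to the population objective $\loss_{\mathrm{OOD}}$ of \citet{allouah2025}, when the training set is given as a multiset. Draw $m$ samples independently and uniformly from $\cS_x$, so that the population loss is $\loss(\cdot\,;\cS_x)$. The number of voters drawn is binomial with integer mean $Dn_v$, so it is at most $Dn_v$ with probability at least $\frac12$. On this event, the attacker adds the $b-1$ other versions of each voter and pads with fillers. The law of the resulting multiset does not depend on $x$. If the expected excess population risk is at most $\alpha/4$, then on this event it is at most $\alpha$ with conditional probability at least $\frac12$. The proof of the lemma now goes through, with the numbers of samples of each type included in the random coins.
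\end{remark}

\end{document}
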